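# Sharp limit on the coupling that permits reliable spike timing in the phase-diffusion model of regular oscillator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field theory of Teramae and Fukai, arbitrarily weak coupling prevents a network of oscillating neurons from repeating its spike times exactly. Here we keep their cycle-averaged Fokker–Planck equation, remove the mean-field closure, and ask how much coupling the best wiring can tolerate. We consider networks in which every neuron has $K$ inputs and $K$ outputs of equal variance. Let $\kappa$ be the ratio of recurrent to external input power. As $K\to\infty$, we prove that the largest Lyapunov exponent is positive for every such wiring, of any size, when $(1+o(1))\pi^2/[2K(\ln\ln K)^2]\le\kappa\le\sqrt K$. The all-to-all network attains this threshold, including the constant. Wirings in which neurons share few targets fail earlier, at $\kappa$ of order $1/(K\ln^2K)$, and no wiring fails at a lower order.

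---

Spike times can carry a message only if the same stimulus produces them again. Isolated neurons pass this test when the stimulus fluctuates [1], because a common noise synchronizes copies of an oscillator [2]. Teramae and Fukai found that an infinite, randomly pulse-coupled network fails it at every nonzero coupling [3]. They concluded that a code built on precise spikes needs weak or sparse connections. Their self-consistent equation contains neither the number of connections nor the wiring, so it cannot say how weak or how sparse the connections must be.

An earlier estimate by the same authors put the transition at $\kappa=1/2$, using a closure that bounds the Lyapunov exponent from below [4]. Simulations have related reliability to network architecture [5]. For globally coupled maps, Takeuchi *et al.* pictured the logarithms of perturbations as Brownian particles in a box of length $\ln N$ [6]. We borrow this picture. Their finite-size prediction is heuristic, and Velasco *et al.* found a gap in its derivation [7]. A linear equation close to ours was solved for $N=\infty$ in Ref. [8]. Related mechanisms appear in directed polymers on trees [9] and in the iterated-logarithmic speed of a branching model with selection [10].

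We determine asymptotically the largest coupling that a regular wiring can tolerate in the averaged description. We first derive a lower bound on the Lyapunov exponent that holds for all such wirings. Two examples then show that the bound is attained and that the threshold depends on the wiring.

Consider $N$ phase oscillators with firing rate $r$,

$$\dot\phi_i=1+Z(\phi_i)\Big[\sum_{j\to i}g_{ij}\sum_n\delta(t-t_{j,n})+\xi_i(t)\Big].\tag{1}$$

A *wiring* is a directed graph without loops or repeated edges in which every neuron has exactly $K$ presynaptic neurons and $K$ targets. The phase response function $Z$ is smooth and nonconstant. The inputs $\xi_i$ are independent white noises of intensity $D$. The weights are independent, with mean zero and variance $G$. We put $\kappa=KGr/D$, which is $qr$ in the notation of Ref. [3].

Averaging over one cycle as in Ref. [3] gives, for the phase differences $\psi_i$ between two trials,

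$$\frac{\partial P}{\partial t}=\sum_i\frac{\partial^2}{\partial\psi_i^2}\Big\{\Big[D\,\Gamma(\psi_i)+Gr\sum_{j\to i}\Gamma(\psi_i-\psi_j)\Big]P\Big\},\tag{2}$$

where $\Gamma(\psi)=\frac12\langle[Z(\phi+\psi)-Z(\phi)]^2\rangle_\phi$. The bracket is Eq. (6) of Ref. [3], evaluated on the actual presynaptic phase differences instead of their mean distribution. Equation (2) is our model, and we make no further approximation.

Near zero, $\Gamma(\psi)\simeq\frac12\langle Z'^2\rangle\psi^2$. In the time unit $1/(D\langle Z'^2\rangle)$, infinitesimal differences therefore obey the Itô equation

$$dv_i=v_i\,dB_i+\epsilon\sum_{j\to i}(v_i-v_j)\,dB_{ij},\qquad\epsilon^2=\kappa/K,\tag{3}$$

with independent standard Brownian motions $B_i,B_{ij}$. The function $Z$ has dropped out. Let $\Phi_t$ be the solution matrix and $\lambda=\lim t^{-1}E\ln\|\Phi_t\|$. As in Refs. [4,5], we call the network reliable if $\lambda<0$ and unreliable if $\lambda>0$. An isolated neuron has $\lambda=-1/2$.

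**Theorem.** *Let*

$$\kappa_K=\frac{\pi^2}{2K(\ln\ln K)^2}.\tag{4}$$

*Fix $\alpha>0$ and $0<\eta<1$. The following hold for all $K\ge K_0(\alpha,\eta)$.*

*(a) For every $N$ and every wiring, $\alpha\kappa_K\le\kappa\le\sqrt K$ implies*
$$\lambda\ge\frac{\ln\alpha-\eta}{4\ln K}.$$

*(b) For the all-to-all wiring, $N=K+1$, the condition $\kappa\le\alpha\kappa_K$ implies*
$$\lambda\le\frac{\ln\alpha+\eta}{4\ln K}.$$

*(c) Every wiring is reliable if $\kappa\le(1-\eta)\pi^2/(8e^2K\ln^2K)$. A wiring in which no two neurons share more than $\sqrt K$ targets is unreliable if $C_0/(K\ln^2K)\le\kappa\le\sqrt K$, where $C_0$ is an absolute constant.*

The following picture guides the proof. Spread a perturbation of total size one over $K$ neurons. Most components decay, but after a time $2\ln K$ a few have grown large, and these seed a new perturbation in their targets. Because recurrent inputs add in quadrature, two large components contribute fully only if they occur at different times or have different targets. The spread of their arrival times separates the components larger than about $(\ln K)^{-1/2}$. These alone multiply the perturbation by $(\sqrt2/\pi)K\epsilon\ln\ln K$ per generation, and this factor equals one at $\kappa=\kappa_K$.

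Throughout we write

$$x=K\epsilon,\quad L=\ln K,\quad\ell=\ln L,\quad h=\ell\sqrt L,\quad H=L^{2/3},\quad a=\frac h{10L},$$

and $c_*=\sqrt2/\pi$, $\sigma=\sqrt\alpha$, $\beta=\eta/8$. Thus $\kappa=\alpha\kappa_K$ means $x=\sigma/(c_*\ell)$. A quantity is *negligible* if it decays faster than every power of $L$, as $e^{-ah/2}$ does. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. Constants $C$ do not depend on $K$, $N$, the wiring or the initial vector. We write $|v|_p$ for the usual norms, and $|v|_*$ for the largest Euclidean norm of $K$ coordinates of $v$.

We need three tools. The first describes an uncoupled neuron. Put

$$Y_i(s,t)=e^{B_i(t)-B_i(s)-(t-s)/2},\qquad Y_i(t)=Y_i(0,t),$$

so that $EY(t)^p=e^{p(p-1)t/2}$. Weighting paths by $Y$ defines a measure $P^*$ under which $\ln Y$ is a Brownian motion with drift $+1/2$. Its occupation density is $2$ above the starting point and less than $2$ below it. Hence, for $U=wY$ with $w>0$ and for $f\ge0$,

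$$\int_0^\infty E[U(t)f(U(t))]\,dt\le2w\int_0^\infty f(u)\frac{du}u,\tag{5}$$

with equality if $f$ vanishes below $w$.

The second tool measures the effect of a presynaptic signal $m(s)\ge0$ on a target. Define

$$\|m\|=\sqrt{2/\pi}\;E\Big(\int m(s)^2Y(s,T)^2ds\Big)^{1/2},$$

where the average is over $Y$ only and $T$ is any time after the support of $m$. This norm is independent of $T$ and invariant under time shifts. If the support lies in an interval of length $n$, then $\|m\|\le e^{n/2}(\int m^2)^{1/2}$. For an independent copy $Y'$ of $Y$, we claim that

$$\gamma(t):=E\|Y'1_{[0,t]}\|\quad\text{satisfies}\quad c_*t\le\gamma(t)\le c_*t+o(t).\tag{6}$$

Indeed, $\gamma(t)=E|X(t)|$, where $dX=X\,dB+Y'dW$ and $X(0)=0$, with $W$ another independent Brownian motion. Take $f$ with $f(0)=f'(0)=0$ and $f''(u)=2/(1+2u^2)$. By Itô's formula, $Y'f(X/Y')$ has drift $Y'$, so its mean is $t$. Since $f(u)\le|u|/c_*$ and $f(u)/|u|\to1/c_*$ at infinity, Eq. (6) follows.

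Signals separated in time are almost additive. If $m_j$ is supported in $[jn',jn'+n]$, where $n'=n+\sqrt n$, then

$$\Big\|\sum_jm_j\Big\|\ge\Big(1-\frac1{e^{\sqrt n/8}-1}\Big)\sum_j\|m_j\|.\tag{7}$$

To see this, put $Q_j=(\int m_j^2Y(s,T)^2ds)^{1/2}$ and use

$$\Big(\sum_j Q_j^2\Big)^{1/2}\ge\max_j Q_j\ge\sum_jQ_j-\sum_{j<k}\sqrt{Q_jQ_k}.$$

The factor of $Y$ across the gap between intervals $j$ and $k$ occurs in $Q_j$ only, and it is independent of the remaining factors. The Cauchy–Schwarz inequality therefore gives $E\sqrt{Q_jQ_k}\le e^{-(k-j)\sqrt n/8}(EQ_j+EQ_k)/2$. Summation gives Eq. (7).

The third tool is the expansion $\Phi_tw=\sum_kv^{(k)}(t)$ in powers of $\epsilon$. Here $v^{(0)}_i=u_i:=w_iY_i$, and

$$dv^{(k)}_i=v^{(k)}_idB_i+\epsilon\sum_{j\to i}(v^{(k-1)}_i-v^{(k-1)}_j)\,dB_{ij},\qquad v^{(k)}(0)=0.$$

The Itô isometry and induction give

$$E\,v_i^{(k)}(t)^2\le e^t\frac{(6\kappa t)^k}{k!}\Big(w_i^2+\frac{|w|_*^2}K\Big).\tag{8}$$

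Separating the two parts of the first-order term, we obtain

$$(\Phi_tw)_i=(1+b_i)u_i+y_i+\varrho_i,\qquad b_i=\epsilon\sum_{j\to i}B_{ij}(t).\tag{9}$$

Given all the $B_j$, the $y_i$ are independent centered Gaussian variables with variances

$$\epsilon^2\int_0^tY_i(s,t)^2\sum_{j\to i}u_j(s)^2\,ds.\tag{10}$$

For $\kappa\le1$ and an absolute constant $C$, we also have

$$Ey_i^2\le\epsilon^2te^t|w|_*^2,\qquad E|\varrho_i|\le C\kappa e^{Ct}\big(|w_i|+K^{-1/2}|w|_*\big).\tag{11}$$

We now derive the lower bound (a), beginning with the range $L^2/K\le\kappa\le\sqrt K$. Put $A_i=v_i^2+\epsilon^2\sum_{j\to i}(v_i-v_j)^2$. With the normalization $|v|_p=1$, the drift of $\ln|v|_p$ is

$$\frac{p-1}2\sum_iA_i|v_i|^{p-2}-\frac p2\sum_iA_i|v_i|^{2p-2},\tag{12}$$

and its variance rate is the second sum. For $1<p<2$ this follows from the Itô–Tanaka formula, and $A_i=0$ at almost all times at which $v_i=0$.

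The second sum is at most $(1+4\kappa)|v|_2^2$. The first sum is at least $1$. Since $A_i\ge\epsilon^2\sum_{j\to i}v_j^2/(1+\kappa)$, the Hölder and reverse Minkowski inequalities also bound the first sum from below by

$$\Big(\sum_iA_i^{p/2}\Big)^{2/p}\ge\frac{\epsilon^2K^{2/p}}{1+\kappa}|v|_2^2.$$

Take $p=1+c/L$ with any fixed $c>0$, so that $K^{2/p}\ge e^{-2c}K^2$. For large $K$, half of the first term in Eq. (12) exceeds the second term. Thus $\lambda\ge c/(4L)$, which gives (a) in this range.

It remains to treat $\sigma/(c_*\ell)\le x\le L$. Put $\mu=(\ln\sigma-4\beta)/(2L)$. We show that $\lambda\ge\mu$ by constructing a function that grows faster than $\mu t$.

A *$k$-packet* is a nonnegative vector $w$ with $\sum_i w_i\ge1$ whose nonzero entries lie in $[e^H/K,K^{-1/2}]$ and differ by factors of at most $e^{kH}$. Its *depth* is $z=-\ln\max_i w_i$. Fix an integer $k_0\ge1$ with $\beta k_0\ge\ln(k_0+1)$. For each $\Lambda>0$, a vector $v$ can earn the following scores.

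- The peak score is $\ln\Lambda$, earned if $|v|_\infty\ge L^3\Lambda$.
- The bulk score is $\ln\Lambda$, earned if $|v|_*\ge L^{10}\Lambda$.
- The packet score is $\ln\Lambda-\beta k-2\mu z$, earned if $|v_i|\ge\Lambda w_i$ for all $i$, where $w$ is a $k$-packet of depth $z$ and $1\le k\le k_0$.

Let $R(v)$ be the supremum of the scores. Then $R(cv)=R(v)+\ln|c|$ and $R(v)=\ln|v|_\infty+O(L)$. We claim that every $v\ne0$ admits a stopping time $\tau\le3L$ with

$$E[R(\Phi_\tau v)-\mu\tau]\ge R(v)+\beta/2.\tag{13}$$

This implies $\lambda\ge\mu$. Indeed, let $F(t)$ be the infimum of $ER(\Phi_sv)-R(v)-\mu s$ over $s\le t$ and $v\ne0$, which is finite. For $3L\le s\le t$, the strong Markov property shows that this expression is at least $F(t)+\beta/2$. Hence $F(t)=F(3L)$ for all $t\ge3L$.

To prove Eq. (13), select a score $R_0\ge R(v)-\beta$ and rescale $v$ so that $\Lambda=1$. Then $|R_0|\le C$ and $|v|_\infty\ge1/K$. Let $\tau$ be the first time at which $|v(t)|_\infty\ge L^4$ or $|v(t)|_*\ge L^{11}$, truncated at a time $T\le3L$ chosen below. It suffices to show that w.h.p.

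$$R(v(\tau))-\mu\tau\ge R_0+2\beta-o(1).\tag{14}$$

The exceptional event does no harm. For an even $p\ge\ln N$, Eq. (12) shows that $\ln|v|_p=\ln|v|_\infty+O(1)$ has drift at least $-5/2$ and variance rate at most $5$. The negative part of $R(v(\tau))$ thus has second moment $O(L^2)$, and its mean on the exceptional event is negligible.

If either threshold is reached, then $R(v(\tau))\ge\ell$ and Eq. (14) holds. Before that time, components that are not too small evolve almost freely. The ratio $X_i=v_i/(v_i(0)Y_i)$ is a local martingale. Its variance rate is at most $L^Ce^{-H}$ as long as $t\le\tau$, $|X_i|\le2$ and $|v_i(0)|Y_i\ge e^{H/2}/K$. By the exponential martingale inequality, outside probability $K^{-2}$,

$$|v_i(t)|\ge(1-1/L)|v_i(0)|Y_i(t)\tag{15}$$

until $\tau$ or until $|v_i(0)|Y_i$ falls to $e^{H/2}/K$. We apply this to at most $K$ neurons.

Suppose first that $R_0$ is a bulk score. Take $T=3L$, and assume $\tau>0$. Among the $K$ largest moduli $|v_i|$, those exceeding $K^{-1/2}$ have sum at least $L^{10}/2$. By the change of measure to $P^*$, each corresponding process $|v_i(0)|Y_i$ reaches $2L^4$ before time $3L$, and before falling to $K^{-3/4}$, with probability at least $|v_i(0)|/(4L^4)$. These events are independent, so w.h.p. one of them occurs. By Eq. (15), a threshold is then reached.

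Suppose next that $R_0$ is a packet score. After discarding entries we have $1\le\sum_i w_i\le2$. The support $S$ of $w$ then satisfies $|S|\le2e^{z+kH}$ and $|S|=o(K)$. Fix a large $n$ and a small $\zeta>0$, and set

$$d=(\tfrac12-\zeta)\ell,\quad J=[e^{-d},L^{-\zeta}],\quad t_1=2z-2d-2h,\quad T=2z+2kH+4H.$$

Put $U_i=w_iY_i$. We call $i\in S$ *on schedule* at time $t$ if $|\ln Y_i(s)-s/2|\le h$ for all $s\le t$. Under $P^*$, a neuron stays on schedule until $3L$ w.h.p. While it is on schedule, $U_i$ can lie in $J$ only during $[t_1,T-H]$.

Take a grid $s_j=s_0+jn'$. Let $\omega_{ij}=U_i(s_j)$ if $i$ is on schedule at $s_j$ and $U_i(s_j)\in J$, and let $\omega_{ij}=0$ otherwise. Using Eq. (5) and averaging over $s_0\in[0,n')$, we can choose $s_0$ so that

$$\sum_{i,j}E\omega_{ij}\ge\frac{2(d-\zeta\ell)-1}{n'}.\tag{16}$$

Under $P^*$, the mean number of grid times spent in $J$ is at most $Cd$ from any starting point. The Markov property and the bound on the Gaussian density at times $s_j\ge t_1\ge L/2$ give, respectively,

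$$E\Big(\sum_j\omega_{ij}\Big)^2\le Cd^2L^{-\zeta}w_i,\qquad E\omega_{ij}\le\frac{Cdw_i}{\sqrt L}.\tag{17}$$

At each grid time, the neuron with the largest positive $\omega_{ij}$ is the *leader*, and this value is its *height*. Let $M$ be the sum of the heights. To bound $M$, we use the following inequality, valid w.h.p. for any finite adapted sequence $X_i\ge0$:

$$\sum_iX_i\ge\sum_iE[X_i\mid\text{past}]-\ell^2\sum_iE[X_i^2\mid\text{past}]-1.\tag{18}$$

It follows from $Ee^{-sX}\le\exp(-sEX+s^2EX^2/2)$ with $s=\ell^2$.

Reveal the paths $U_i$ one at a time, and let $X_i\le\sum_j\omega_{ij}$ be the increase of $M$ caused by neuron $i$. While the running total is at most $\ell$, at most $\ell e^d$ grid times are occupied. By Eq. (17), $X_i$ then has conditional mean at least $\sum_jE\omega_{ij}-Cw_i\ell^2L^{-\zeta}$. Once the total exceeds $\ell$, the bound below already holds, and we redefine the remaining $X_i$ as $\sum_j\omega_{ij}$. Equations (16)–(18) give, w.h.p.,

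$$M\ge(1-5\zeta)\ell/n'.\tag{19}$$

To a leader $i$ of height $\omega$ at time $s_j$, attach the signal $U_i1_{[s_j,s_j+n]}$, replaced by zero if it ever exceeds $L\omega$. Given the past, the norm of this signal has mean at least $(c_*n-o(1))\omega$ by Eq. (6), and second moment at most $C\omega^2$. By Eq. (18), the norms w.h.p. sum to at least $(c_*n-o(1))M$.

Deliver each signal to the $K-o(K)$ targets of its leader that lie outside $S$. Let $m_i$ be the sum of the signals received by neuron $i$. For large enough $n$ and small enough $\zeta$, Eqs. (7) and (19) give

$$\epsilon\sum_i\|m_i\|\ge\max\{\sigma e^{-\beta/2},\,xM/C\}.\tag{20}$$

If $R_0$ is a peak score, we reach the same situation directly. Take $k=z=t_1=0$ and $T=4H$. Let $S$ consist of the neuron with the largest $|v_i|$, and give it the single signal $L^21_{[0,1]}$, with grid time $0$ and height $M=L^2$. This signal is w.h.p. below $|v_i(0)|Y_i$, and Eq. (20) holds.

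We now show, for both packet and peak scores, that the signals create a new packet. Let $S'$ be the set of neurons on schedule at $t_1$. It contains all leaders. Markov's inequality gives $|S'|\le e^dK^{o(1)}$ w.h.p. in the packet case. In what follows we need only

$$|S'|\le K^{2\delta},\qquad T-t_1\le3\delta L,\tag{21}$$

for a small absolute constant $\delta>0$.

Assume that no threshold is reached by time $t_1$, and apply Eq. (9) on $[t_1,T]$ with initial vector $v(t_1)$. With high probability, all targets of $S'$ have $|b_i|\le K^{-1/3}$, so that

$$|v_i(T)|\ge(1-K^{-1/3})|u_i+y_i|-e_i,\qquad e_i=K^{-1/3}|y_i|+|\varrho_i|.\tag{22}$$

By Eqs. (11) and (21), the sum of $e_i$ over these targets has mean at most $K^{-1/3+C\delta+o(1)}\le K^{-1/4}$, conditionally on the history up to $t_1$. The sum is therefore at most $K^{-1/8}$ w.h.p.

Conditionally on that history and on all the $B_j$, the variables $u_i+y_i$ are independent and Gaussian. Shifting a centered Gaussian variable increases its modulus stochastically. By Eqs. (10) and (15), we can therefore choose independent standard normal variables $\chi_i$, independent of the conditioning variables, such that w.h.p.

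$$|u_i+y_i|\ge(1-1/L)\epsilon V_i,\qquad V_i=|\chi_i|\Big(\int m_i(s)^2Y_i(s,T)^2ds\Big)^{1/2}.\tag{23}$$

Given $(B_j)_{j\in S}$, the $V_i$ are independent with means $\|m_i\|$.

We next locate the values of $V_i$ that carry these means. Because leaders are on schedule, a signal of height $\omega$ starting at $s_j$ satisfies

$$\nu:=\ln\omega+(T-s_j)/2\in[2H-h,\,(k+2)H+h].$$

Neuron $i$ receives at most $3L$ signals. The moment formula for $Y$ gives

$$EV_i^{1\pm a}\le L^C\sum\omega\,e^{\pm a\nu+a^2T/2},$$

where the sum runs over those signals. By Markov's inequality, the values with

$$\ln V_i\notin[2H-2h,\,(k+2)H+2h]$$

contribute at most $L^Ce^{-ah/2}xM$ to the mean of $\epsilon\sum_i V_i$. This is a negligible fraction by Eq. (20), and we discard these values.

The remaining $V_i$ are at most $K^{o(1)}$, and their sum has mean at least $K^{1-o(1)}$. By Chebyshev's inequality, the sum is w.h.p. at least $1-1/L$ times its mean. We also discard the neurons with $e_i>\epsilon V_i/L$, which lowers $\epsilon\sum_i V_i$ by at most $LK^{-1/8}$. For the neurons that remain, Eqs. (22) and (23) give

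$$|v_i(T)|\ge(1-3/L)\epsilon V_i,\qquad\sum_i(1-3/L)\epsilon V_i\ge\sigma e^{-\beta}.$$

Thus $v(T)$ dominates $\sigma e^{-\beta}$ times a $(k+1)$-packet of depth $L-O(H)$. The corresponding score is

$$\ln\sigma-\beta-\beta(k+1)-2\mu L+o(1)=2\beta-\beta k+o(1).$$

If $k=k_0$, split the packet by entry size into $k_0+1$ parts of ratio at most $e^H$, and keep the heaviest. This costs $\ln(k_0+1)$ and recovers $\beta k_0$, so the score is still available. Since $R_0+\mu T=-\beta k+o(1)$, Eq. (14) follows. This proves (a).

Our first example is the all-to-all network, for which we prove (b). We use fractional moments with coarse graining, a method from the theory of disordered polymers [11]. Now $x\le\sigma/(c_*\ell)$, and we put $\mu=(\ln\sigma+4\beta)/(2L)$. Fix $0<\theta<1$ such that $9^{1-\theta}e^{-2\beta\theta}<1$.

Call a vector $w$ *flat* if the moduli of its nonzero entries differ by factors of at most $e^h$. Give it the depth $z=\ln(|w|_1/|w|_\infty)$ and the weight $W(w)=(|w|_1e^{-2\mu z})^\theta$. Let $|w|_1=1$ and $T=2z+4h$. We claim that $\Phi_Tw$ is a sum of flat vectors $w^{(j)}$ with

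$$E\sum_jW(w^{(j)})\le e^{\theta\mu T}W(w)=1+o(1).\tag{24}$$

This implies (b). Let $F(t)$ now be the supremum of $e^{-\theta\mu t}E|\Phi_tw|_1^\theta/W(w)$ over flat $w\ne0$. Subadditivity of $|\cdot|_1^\theta$ and the independent increments of the flow give $F(t)\le\sup_{s\le t-1}F(s)$ for $t\ge3L$. Hence $F$ is bounded, and Jensen's inequality gives $\lambda\le\mu$.

Sorting entries by size writes any vector $v$ as a sum of flat vectors of total weight at most $CL|v|_1^\theta$. We may therefore ignore any term for which $E|\cdot|_1^\theta$ is negligible. We also need the rough bound

$$E|\Phi_tv|_1\le L^C|v|_1\qquad(t\le3L).\tag{25}$$

Equations (9)–(11) bound $E|\Phi_tv|_1/|v|_1$ by $1+\sqrt{\kappa t}+x\gamma(t)+Ce^{Ct}K^{-1/2}$. This is at most $CL$ when $t$ is at most a small fixed multiple of $L$. A bounded number of iterations gives Eq. (25).

Put $u_i=w_iY_i$ and $t_1=\max(2z-2h,0)$. For $t<t_1$,

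$$E\sum_i|u_i(t)|^{1+a}\le e^{-az+a(1+a)t/2}\le e^{-ah/2},$$

so $E|u(t)|_2$ is negligible. By Eq. (8), turning on the coupling for at most one time unit changes the evolution of $u(t)$ by at most $Cx|u(t)|_2$ in mean $1$-norm. Telescoping over unit steps and using Eq. (25), we may omit the coupling before $t_1$.

Apply Eq. (9) on $[t_1,T]$, an interval of length at most $6h$, with initial vector $u(t_1)$. The terms $b_iu_i$ and $\varrho_i$ are negligible. So is $u(T)$, because

$$E|u(T)|_1^{1-a}\le e^{a(z+h)-a(1-a)T/2}\le e^{-ah/2}.$$

Only $y$ remains.

We first bound its size. Choose $n$ with $\gamma(n)\le e^\beta c_*n$, and cut $[t_1,T]$ by a grid of spacing $n$ with a uniformly random offset. At each grid time $s$, call $u_j(s)$ small, intermediate or large according as its modulus is below $1/h$, in $[1/h,1]$, or above $1$. By Eq. (10) and subadditivity of the square root, the mean of $|y|_1$ given all the $B_j$ is at most a sum of contributions from the grid intervals.

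Given the history up to $s$, a single source $j$ contributes on average at most $x\gamma(n)|u_j(s)|$. The small sources together contribute on average at most $Cx(\sum_{\rm small}u_j(s)^2)^{1/2}$. The initial partial interval contributes $O(x)$. Equation (5) now gives three bounds.

- The total from intermediate sources has mean at most $2x(\gamma(n)/n)\ln h\le\sigma e^\beta+o(1)$.
- There are $O(h)$ grid times, so by the Cauchy–Schwarz inequality the total from small sources has mean at most $Cx(h\int_0^{1/h}du)^{1/2}=o(1)$.
- The total from large sources has $\theta$-th moment at most $Cx^\theta\int_1^\infty u^{\theta-2}du=o(1)$.

Consequently,

$$E|y|_1^\theta\le(\sigma e^{2\beta})^\theta.\tag{26}$$

We next bound the spread of the entries of $y$. Let $U=|u(t_1)|_1$, so that $EU=1$. Entries of modulus below $e^{-h}U/K$ have total modulus at most $2e^{-h}U$. By Eq. (11), entries above $e^{8h}U/K$ have conditional mean total at most $Che^{-2h}U$. Both groups are negligible.

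The rest of $y$ splits into nine flat vectors. We ignore those with $1$-norm below $e^{-h}U$. The others have depth $L+O(h)$. By concavity and Eq. (26), their mean total weight is at most

$$(1+o(1))\,9^{1-\theta}e^{-2\theta\mu L}E|y|_1^\theta\le9^{1-\theta}e^{-2\beta\theta}+o(1).$$

This stays below one by a fixed amount, which proves Eq. (24) and hence (b). Together, (a) and (b) give the exponent of the all-to-all network on both sides of the transition. For fixed $\kappa/\kappa_K$,

$$\lambda=\frac{\ln(\kappa/\kappa_K)+o(1)}{4\ln K}.\tag{27}$$

Our second example is a wiring in which two neurons share at most $\sqrt K$ targets. A circulant wiring $j\to j+s$, with $s$ ranging over a Sidon set of $K$ nonzero residues modulo $N$, has this property. Simultaneous leaders now act mostly on different targets, so all of them can be used.

We repeat the proof of (a) with $\sigma=e$ and $\beta=1/8$, so that $\mu>0$. For a packet score, take $d=\delta L$ and $\zeta=3$, and call every neuron with $\omega_{ij}>0$ a leader. Equations (16)–(18), applied to $X_i=\sum_j\omega_{ij}$, give $M\ge\delta L/n'$ w.h.p. Equation (21) still holds. Simultaneous leaders evolve independently, so the estimate for the sum of the signal norms is unchanged.

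Deliver a signal only to targets outside $S$ that have no other presynaptic neuron in $S'$. Each leader keeps at least $K-|S|-|S'|\sqrt K=K-o(K)$ targets, and each target receives at most one signal per grid time. Equation (7) gives $\epsilon\sum_i\|m_i\|\ge xM/C$. Hence Eq. (20) holds once $x\ge\sqrt{C_0}/L$ for a large absolute $C_0$. It also holds for a peak score, where $M=L^2$. The remaining steps use only $x\le L$ and $\ln x=O(\ell)$. Together with the range covered by Eq. (12), this proves the second statement of (c).

For the first statement of (c), take any wiring, let $x\le\sqrt{1-\eta}/(2ec_*L)$, and put $\theta=1-1/L$. Start from a unit coordinate vector and expand $v(n)$ in powers of $\epsilon$. Each step of the expansion either moves along one of $K$ edges or stays at the same neuron. A term with $k$ moves and $k'$ stays has second moment at most $e^n(n\epsilon^2)^k(n\kappa)^{k'}$.

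Since $K\epsilon^\theta=ex^\theta=O(1/L)$, all terms other than the empty path and the single moves have $\theta$-th moments summing to $O(L^{-2})$. Therefore

$$E\sum_i|v_i(n)|^\theta\le e^{-\theta n/(2L)}+K(\epsilon\gamma(n))^\theta+O(L^{-2})\le1-\frac n{2L}\Big[1-\sqrt{1-\eta}\,\frac{\gamma(n)}{c_*n}-o(1)\Big].$$

By Eq. (6), the right-hand side is below one for a large fixed $n$. Linearity and subadditivity extend this contraction to every initial vector. Thus $\lambda<0$, and the proof of the theorem is complete.

The theorem makes the requirement of weak or sparse coupling quantitative. As $\kappa\to0$, the largest number of connections per neuron in a reliable regular network is

$$K_{\max}=(1+o(1))\frac{\pi^2}{2\kappa\,[\ln\ln(1/\kappa)]^2}.$$

No choice of network size, wiring or phase response function improves on this. Separate, fully connected groups of neurons attain it, whereas wirings with few shared targets reach only the order $1/[\kappa\ln^2(1/\kappa)]$. In every case the tolerable synaptic amplitude $\epsilon$ is $o(1/K)$, far below the scale $K^{-1/2}$ at which recurrent and external inputs have equal power.

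Our results concern linear stability in Eq. (2). Like the theory of Ref. [3], that equation averages over the weights anew in each cycle, so it omits the correlations between cycles that fixed weights create. We have not proved that the thresholds carry over to Eq. (1) with fixed weights. The asymptotics in $\ln\ln K$ also set in very slowly, so Eq. (4) should not be read as a numerical prediction for small networks. The sharp constant for wirings with few shared targets, and the effect of strongly unequal synaptic variances, remain to be determined.

---

[1] Z. F. Mainen and T. J. Sejnowski, Science **268**, 1503 (1995).

[2] J. Teramae and D. Tanaka, Phys. Rev. Lett. **93**, 204103 (2004).

[3] J. Teramae and T. Fukai, Phys. Rev. Lett. **101**, 248105 (2008); arXiv:0906.3940.

[4] J. Teramae and T. Fukai, arXiv:0708.0862.

[5] K. K. Lin, E. Shea-Brown, and L.-S. Young, arXiv:0805.3523; G. Lajoie, K. K. Lin, and E. Shea-Brown, arXiv:1209.3051.

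[6] K. A. Takeuchi, H. Chaté, F. Ginelli, A. Politi, and A. Torcini, Phys. Rev. Lett. **107**, 124101 (2011).

[7] D. Velasco, J. M. López, and D. Pazó, arXiv:2110.01949.

[8] M. Carlu, F. Ginelli, and A. Politi, arXiv:1710.03966.

[9] B. Derrida and H. Spohn, J. Stat. Phys. **51**, 817 (1988).

[10] É. Brunet, B. Derrida, A. H. Mueller, and S. Munier, Phys. Rev. E **76**, 041104 (2007).

[11] F. Comets and V. Vargas, ALEA **2**, 267 (2006); B. Derrida, G. Giacomin, H. Lacoin, and F. L. Toninelli, Commun. Math. Phys. **287**, 867 (2009).
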